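# Continuous minimal Gomory–Johnson cuts need cut-generating functions of bounded, logarithmic or linear dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick obtain Gomory's cut for $n$ integer variables from a sublinear cut-generating function (CGF) that depends on a single linear form. We determine how far this construction extends. Let $\pi$ be a continuous minimal function of the Gomory–Johnson model, with any number of rows. Let $d_n(\pi)$ be the number of linear forms that a sublinear CGF needs to dominate the cut of $\pi$, in the worst case over instances with $n$ columns. We prove that $d_n(\pi)$ is bounded if $\pi$ is piecewise linear, of order $\log n$ if $\pi$ is positively homogeneous near the origin but not piecewise linear, and of order $n$ otherwise. Each case occurs for a one-row extreme function. If $\pi$ is extreme and not piecewise linear then, for every $k$, there is an instance on which all the cuts using $k$ linear forms together fail to imply the cut of $\pi$.

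*Key words:* Integer programming; Cut-generating functions; $S$-free sets; Group relaxation; Lower bounds

---

## 1. Introduction

We study the cuts available for the sets

$$X=\{x\in\mathbb Z^n_+ : Ax\in b+\mathbb Z^m\}, \tag{1}$$

where $b\in\mathbb R^m\setminus\mathbb Z^m$ is fixed and the real matrix $A=[a_1\dots a_n]$, called the *instance*, is arbitrary. There are two general ways of producing an inequality $c^\top x\geqslant1$ valid for $X$.

The first is due to Gomory and Johnson [14]. A function $\pi:\mathbb R^m\to\mathbb R_+$ is *valid* if $\sum_j\pi(a_j)x_j\geqslant1$ holds on $X$ for every instance. A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not a proper convex combination of two distinct valid functions. The minimal functions are exactly the nonnegative functions satisfying

$$\pi=0\text{ on }\mathbb Z^m,\qquad \pi(a+a')\leqslant\pi(a)+\pi(a'),\qquad \pi(a)+\pi(b-a)=1 \tag{2}$$

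for all $a,a'$; see [14] and [8, Chap. 6]. They are $\mathbb Z^m$-periodic, with values in $[0,1]$.

The second is the theory of cut-generating functions of Conforti, Cornuéjols, Daniilidis, Lemaréchal and Malick [5]. Following their Example 1.1, up to a sign, write $X=\{x\in\mathbb R^n_+:Rx\in S\}$ with

$$q=n+m,\qquad R=[r_1\dots r_n]=\begin{bmatrix}I\\A\end{bmatrix},\qquad S=(0,b)+\mathbb Z^q. \tag{3}$$

By [5, Thms. 2.3 and 2.5], nothing is lost by defining a CGF for $S$ as a finite sublinear function $\rho$ with $\rho\geqslant1$ on $S$. This inequality says that the neighborhood $V=\{r:\rho(r)\leqslant1\}$ is *$S$-free*: its interior misses $S$. The resulting cut is $\sum_j\rho(r_j)x_j\geqslant1$.

The second approach brings convexity, but the dimension of $S$ now grows with the instance, as is pointed out in [5, §1.1]. We ask when this growth can be avoided.

### 1.1 Motivating examples

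**Example 1.1 (Gomory's cut).** Let $m=1$. In [5, Example 2.8], Gomory's cut is obtained from a set $V\subset\mathbb R^{n+1}$ bounded by two parallel hyperplanes. Whatever the value of $n$, the CGF depends on one linear form only. □

**Example 1.2 (A quadratic perturbation).** Let $m=1$ and $b=1/2$. A function on $[0,1/4]$ with value $1/2$ at $1/4$ has a unique extension to $\mathbb R$ such that

$$\pi(t)=\pi(-t)=\pi(t+1)=1-\pi(1/2-t). \tag{4}$$

For $\theta\in[0,1]$, extend in this way $\pi^\theta(t)=2t+\theta(2t-8t^2)$. These functions are minimal (Remark 5.5), and $\pi^0$ gives Gomory's cut. Yet for every $\theta>0$, Theorem 1.4 below gives instances on which the cut of $\pi^\theta$ requires $\lfloor n/3\rfloor$ linear forms. □

### 1.2 Introducing the dimension of a cut

A CGF $\rho$ for (3) is nonnegative. Otherwise the open cone $\{\rho<0\}$ would contain arbitrarily large balls, hence a point of $S$. The lineality space of $V$ is therefore

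$$L=\{r:\rho(r)=\rho(-r)=0\},$$

and $\rho$ is invariant under translation by $L$.

**Definition 1.3.** The *dimension* of $\rho$ is $q-\dim L$. We denote by $d(\pi,A)$ the smallest dimension of a CGF for (3) satisfying

$$\rho(r_j)\leqslant\pi(a_j),\qquad j=1,\dots,n,$$

and by $d_n(\pi)$ the supremum of $d(\pi,A)$ over the instances with $n$ columns. □

Geometrically, the dimension of $\rho$ is that of the polar $V^\circ$. It is at least $1$, and it does not exceed the number of facets when $V$ is a polyhedron. Note that $\rho$ may be chosen anew for each instance.

Two properties of $\pi$ govern $d_n(\pi)$. We call $\pi$ *piecewise linear* if every polytope in $\mathbb R^m$ is a finite union of polytopes on which $\pi$ is affine. We call $\pi$ *conical at $a$* if it is affine on the segment $[a,a+h]$ for all $h$ in some neighborhood of $0$. Being conical at $0$ means being positively homogeneous near $0$. A piecewise linear function is conical everywhere.

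**Theorem 1.4.** *Let $\pi:\mathbb R^m\to\mathbb R_+$ be a continuous minimal function.*

(i) *If $\pi$ is piecewise linear, then $d_n(\pi)$ is bounded. Moreover, there are an integer $k$, a matrix $U\in\mathbb Z^{k\times m}$ and a polyhedral CGF $\psi$ for $Ub+\mathbb Z^k$ such that*
$$\pi(a)=\min_{z\in\mathbb Z^k}\psi(Ua+z)\quad\text{for all }a\in\mathbb R^m. \tag{5}$$

(ii) *If $\pi$ is conical at $0$ but not piecewise linear, there is a constant $C$, depending on $\pi$, such that*
$$\lfloor\log_9n\rfloor\leqslant d_n(\pi)\leqslant m+C\lceil\log_2n\rceil\quad\text{for all }n\geqslant2.$$

(iii) *If $\pi$ is not conical at $0$, then*
$$\lfloor n/3\rfloor\leqslant d_n(\pi)\leqslant n+m\quad\text{for all }n.$$

Among continuous minimal functions, the construction of Example 1.1 thus extends in bounded dimension to the piecewise linear ones and to no others. No growth rate such as $\log\log n$ or $\sqrt n$ is possible.

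### 1.3 Scope of the paper

For rational data, the nontrivial facets of a corner polyhedron are intersection cuts when the full dimension is allowed [6]. General sufficiency theorems for CGF's appear in [20], [5, Thm. 6.3] and [9]. The literature on lifting [12, 7, 2] goes in the direction opposite to ours: it starts from a lattice-free set and studies the functions that this set yields for integer variables. In that language, (5) is a trivial lifting.

Restrictions on the number of integer linear forms are studied through lattice closures [11, 10] and the integrality number [16]. Restrictions on the number of facets are studied in [1]. The lower bounds in [11, 10, 1] rest on specially constructed polyhedra. Here the cut formula is prescribed, and we find the order of growth for every continuous minimal one.

The closest work in method concerns mixed-integer convex representability. Our logarithmic lower bound adapts the midpoint argument of Lubin, Vielma and Zadik [15]. Xu, Wei and Yu [19, Cor. 2.6] prove that the graph of a continuous function on a compact set has a mixed-integer convex formulation exactly when the function is affine on finitely many convex pieces. This is analogous to the boundary between (i) and (ii), but it concerns one formulation for the whole graph and gives no rates.

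The remaining sections proceed as follows.

- Section 2 expresses the dimension in terms of integer matrices and examines conical points.
- Section 3 proves the lower bounds of Theorem 1.4.
- Section 4 proves the upper bounds.
- Section 5 treats extreme functions. They occur in all three cases, and one of them has $d_n\geqslant n-2$. When they are continuous but not piecewise linear, combining cuts of bounded dimension does not suffice either.
- Section 6 lists some questions left open.

## 2. Dimension and conical points: first results

In Sections 2–4, $\pi$ is a continuous minimal function.

### 2.1 Integer forms suffice

We use the duality theorem for closed subgroups [4, Chap. VII, §1] in the following form.

> (K) If $\Gamma$ is a closed subgroup of $\mathbb R^q$ containing $\mathbb Z^q$, then $\Gamma=\{r:Tr\text{ is integral}\}$ for some integer matrix $T$ with linearly independent rows (no rows if $\Gamma=\mathbb R^q$).

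**Lemma 2.1.** *For an instance $A$, a vector $c\in\mathbb R^n$ and $k\geqslant1$, the following are equivalent.*

(a) *Some CGF $\rho$ for (3), of dimension at most $k$, satisfies $\rho(r_j)\leqslant c_j$ for all $j$.*

(b) *There are $U\in\mathbb Z^{k\times m}$, $Z=[z_1\dots z_n]\in\mathbb Z^{k\times n}$ and a CGF $\psi$ for $Ub+\mathbb Z^k$ such that $\psi(Ua_j+z_j)\leqslant c_j$ for all $j$.*

*The matrix $Z$ in* (b) *satisfies*

$$x\in\mathbb R^n_+,\quad Zx\in\mathbb Z^k,\quad Ax\in b+\mathbb Z^m\quad\Longrightarrow\quad c^\top x\geqslant1. \tag{6}$$

*Proof.* Assume (a). Apply (K) to $\Gamma=\operatorname{cl}(\mathbb Z^q+L)$ and write $T=[Z\ U]$. The subspace $TL$ consists of integer vectors, so $TL=\{0\}$ and $T$ has at most $k$ rows. By continuity and invariance under $L$, we have $\rho\geqslant1$ on $(0,b)+\Gamma$. Set

$$\psi(p):=\inf\{\rho(r):Tr=p\}.$$

This function is finite and sublinear, since $T$ is onto and $\rho\geqslant0$. If $p-Ub$ is integral, every $r$ in the infimum lies in $(0,b)+\Gamma$, so $\psi(p)\geqslant1$. Also $\psi(Ua_j+z_j)\leqslant\rho(r_j)$. If $T$ has fewer than $k$ rows, append zero rows and let $\psi$ ignore the new coordinates. This proves (b).

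Conversely, (b) gives (a) with $\rho(x,y):=\psi(Zx+Uy)$. Finally, any $x$ as in (6) has $\sum_jx_j(Ua_j+z_j)\in Ub+\mathbb Z^k$, and sublinearity of $\psi$ gives $c^\top x\geqslant1$. □

### 2.2 Conical points

For an integer $p\geqslant2$, put

$$\Delta_p(a,h):=\pi\Big(a+\frac hp\Big)-\frac1p\,\pi(a+h)-\Big(1-\frac1p\Big)\pi(a).$$

The primes $2$ and $3$ are enough to detect a nonconical point.

**Lemma 2.2.** *If $\pi$ is not conical at $a$, there are $p\in\{2,3\}$ and a sequence $h_i\to0$ with $\Delta_p(a,h_i)\neq0$ for all $i$.*

*Proof.* Otherwise $\Delta_2(a,\cdot)$ and $\Delta_3(a,\cdot)$ vanish on a ball centered at $0$. Fix $h$ in this ball. The continuous function

$$\varphi(t):=\frac{\pi(a+th)-\pi(a)}t,\qquad 0<t\leqslant1,$$

satisfies $\varphi(t/2)=\varphi(t)=\varphi(t/3)$. If $t=2^i3^j\leqslant1$ with $i,j\in\mathbb Z$, then $\varphi(t)=\varphi(t/6^N)=\varphi(1)$ for $N\geqslant\max\{i,j,0\}$. These values of $t$ are dense in $(0,1]$ because $\log2/\log3$ is irrational. Hence $\varphi$ is constant and $\pi$ is conical at $a$. □

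The next fact is standard in piecewise linear topology [17, Chaps. 1–2]. We include its short proof.

**Lemma 2.3.** *If $\pi$ is conical at every point, then it is piecewise linear.*

*Proof.* We decompose a polytope $P$ by induction on its dimension, the case of a point being trivial. For $a\in P$, take a closed cube $B$ centered at $a$, so small that $\pi$ is affine on $[a,u]$ for all $u\in B$.

The polytope $P\cap B$ is the union of the pyramids $\operatorname{conv}(F\cup\{a\})$, where $F$ runs over its facets not containing $a$. By induction, each such $F$ is a finite union of polytopes $F'$ on which $\pi$ is affine. Since $a\notin\operatorname{aff}F'$, some affine function agrees with $\pi$ on $F'\cup\{a\}$. It then agrees with $\pi$ on $\operatorname{conv}(F'\cup\{a\})$.

This decomposes $P\cap B$. By compactness, finitely many such cubes cover $P$. □

## 3. Lower bounds

### 3.1 Obstructions

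By (6), a cut of small dimension remains valid when integrality of $x$ is replaced by integrality of a few linear forms. We therefore look for fractional points that defeat every choice of these forms.

**Definition 3.1.** A *$k$-obstruction* for $\pi$ consists of an instance $A_0=[a_1\dots a_{n_0}]$ and a finite set $Y\subset\mathbb R^{n_0}_+$ such that

- every $x\in Y$ satisfies $A_0x\in b+\mathbb Z^m$ and $\sum_j\pi(a_j)x_j<1$;
- for every $Z\in\mathbb Z^{k\times n_0}$, some $x\in Y$ has $Zx\in\mathbb Z^k$. □

**Lemma 3.2.** *Given a $k$-obstruction, there is $\eta>0$ with the following property. If an instance $A$ has $A_0$ as its first columns, then every CGF for (3) of dimension at most $k$ satisfies*

$$\rho(r_j)\geqslant\pi(a_j)+\eta\quad\text{for some }j\leqslant n_0.$$

*In particular, $d_n(\pi)>k$ for all $n\geqslant n_0$.*

*Proof.* We have $0\notin Y$ because $b\notin\mathbb Z^m$. Set

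$$\eta:=\min_{x\in Y}\frac{1-\sum_j\pi(a_j)x_j}{\sum_jx_j}>0.$$

Apply Lemma 2.1 with $c_j=\rho(r_j)$. Some $x\in Y$, completed with zeros, satisfies the premises of (6). Thus $\sum_j(\rho(r_j)-\pi(a_j))x_j\geqslant\eta\sum_jx_j$, and the claim follows. □

### 3.2 A nonconical point anywhere

**Proposition 3.3.** *If $\pi$ is not piecewise linear, then for every $k\geqslant1$ it has a $k$-obstruction with at most $9^{k+1}$ columns. Hence $d_n(\pi)\geqslant\lfloor\log_9n\rfloor$.*

*Proof.* Lemmas 2.3 and 2.2 provide $a$, $p\in\{2,3\}$ and $h_i\to0$ with $\Delta_p(a,h_i)\neq0$. The last identity in (2) gives

$$\Delta_p(b-a,-h)=-\Delta_p(a,h).$$

After extracting a subsequence, and replacing $(a,h_i)$ by $(b-a,-h_i)$ if necessary, we may assume that $\Delta_p(a,h_i)>0$ for all $i$.

Put $u_i:=a+h_i$ and $u_{ij}:=\frac1pu_i+(1-\frac1p)u_j$. For fixed $i$, continuity shows that

$$\pi(u_{ij})>\frac1p\,\pi(u_i)+\Big(1-\frac1p\Big)\pi(u_j) \tag{7}$$

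for all large $j$. After a further extraction, (7) holds whenever $i<j$.

Let $N=3^k+1$. Take as columns the $u_i$ for $i\leqslant N$ and the $b-u_{ij}$ for $i<j\leqslant N$. There are $N(N+1)/2\leqslant9^{k+1}$ of them. For $i<j$, let $x^{ij}$ have the entries

$$\frac1p\ \text{ on }u_i,\qquad1-\frac1p\ \text{ on }u_j,\qquad1\ \text{ on }b-u_{ij},$$

and $0$ elsewhere. Then $A_0x^{ij}=b$. By (7) and $\pi(b-u_{ij})=1-\pi(u_{ij})$, this point violates the cut of $\pi$.

Given an integer matrix $Z$ with $k$ rows, let $z_i$ be its column attached to $u_i$. Since $N>p^k$, there are $i<j$ with $z_i\equiv z_j\pmod p$. Then $Zx^{ij}$ is integral, because it differs from $(z_i-z_j)/p$ by an integer vector. So the $x^{ij}$ form a $k$-obstruction. The bound on $d_n(\pi)$ follows from Lemma 3.2 and $d_n(\pi)\geqslant1$. □

### 3.3 A nonconical point at the origin

The preceding proof forces certain columns of $Z$ to be distinct modulo $p$. Near the origin, columns have small coefficients, so many of them can be used at once. This forces linear independence modulo $p$.

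**Proposition 3.4.** *If $\pi$ is not conical at $0$, then for every $N\geqslant2$ it has an $(N-1)$-obstruction with $3N$ columns. Hence $d_n(\pi)\geqslant\lfloor n/3\rfloor$.*

*Proof.* Take $p$ and $h_i$ from Lemma 2.2 with $a=0$. The numbers

$$\delta_i:=\pi(h_i/p)-\pi(h_i)/p$$

are nonzero, and nonnegative by subadditivity. The numbers $\omega_j:=\pi(h_j)+p\,\pi(-h_j/p)$ tend to $0$. Extract a subsequence such that $\omega_j<2^{-j}\min_{i<j}\delta_i$ for $j\geqslant2$. Then

$$\sum_{j>i}\omega_j<\delta_i\quad\text{for all }i. \tag{8}$$

Take the $3N$ columns $h_i$, $-h_i/p$ and $b-h_i/p$, for $i=1,\dots,N$. Consider a nonzero $\lambda\in\{0,\dots,p-1\}^N$ whose first nonzero entry, say $\lambda_i$, equals $1$. Let $x^\lambda$ have the entries

$$\frac{\lambda_j}p\ \text{ on }h_j\ \ (j\geqslant i),\qquad\lambda_j\ \text{ on }-\frac{h_j}p\ \ (j>i),\qquad1\ \text{ on }b-\frac{h_i}p,$$

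and $0$ elsewhere. The contributions of each $j>i$ to $A_0x^\lambda$ cancel, so $A_0x^\lambda=b$. The left-hand side of the cut of $\pi$ at $x^\lambda$ is

$$\frac{\pi(h_i)}p+1-\pi\Big(\frac{h_i}p\Big)+\sum_{j>i}\frac{\lambda_j}p\,\omega_j\ \leqslant\ 1-\delta_i+\sum_{j>i}\omega_j,$$

which is less than $1$ by (8).

Let $Z$ be an integer matrix with $N-1$ rows, and $z_j$ its column attached to $h_j$. The vectors $z_1,\dots,z_N$ are linearly dependent over $\mathbb Z/p\mathbb Z$. Scale a dependence so that its first nonzero coefficient is $1$. This gives $\lambda$ as above with $\sum_j\lambda_jz_j/p$ integral. The entries of $x^\lambda$ on the other columns are integers, so $Zx^\lambda$ is integral. □

## 4. Matching upper bounds

### 4.1 Labelling the columns

We first dispose of the nonintegral zeros of $\pi$.

**Lemma 4.1.** *There is $U_0\in\mathbb Z^{m'\times m}$ of rank $m'\leqslant m$ such that $\pi=\pi'\circ U_0$, where $\pi'$ is a continuous minimal function for $U_0b$ vanishing only on $\mathbb Z^{m'}$. If $\pi$ is piecewise linear, or conical at $0$, then so is $\pi'$.*

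*Proof.* The zero set $\Gamma$ of $\pi$ is closed, contains $\mathbb Z^m$ and is stable under addition. For $a\in\Gamma$, Dirichlet's approximation theorem gives positive integers $N_i$ with $\operatorname{dist}(N_ia,\mathbb Z^m)\to0$. Hence

$$\pi(-a)\leqslant\pi((N_i-1)a)+\pi(-N_ia)=\pi(-N_ia)\to0.$$

Thus $\Gamma$ is a group, and subadditivity makes $\pi$ invariant under translation by $\Gamma$.

Let $U_0$ be given by (K). It has at least one row since $b\notin\Gamma$. As $\ker U_0\subset\Gamma$, we have $\pi=\pi'\circ U_0$, where $\pi'$ is the composition of $\pi$ with a linear right inverse of $U_0$. The zero set of $\pi'$ is $\mathbb Z^{m'}$. Properties (2) and the stated regularity properties pass from $\pi$ to $\pi'$. □

A representation of $\pi'$ as in Lemma 2.1(b) or (5) gives one of $\pi$, with $U$ replaced by $UU_0$. *For the rest of this section we may therefore assume that $\pi$ vanishes only on $\mathbb Z^m$.*

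Put $Q:=[-\frac12,\frac12]^m$. We shall use the inequality

$$\pi(tu)\leqslant t\,\pi(u)\quad\text{if }t\in\mathbb Z_+,\text{ or if }t\geqslant0\text{ and }\pi\text{ is affine on }[0,u]. \tag{9}$$

The first case is subadditivity. For the second, apply the first to $tu=N\cdot(t/N)u$ with an integer $N>t$.

The next lemma attaches an integer label $w_j$ to each column. Its proof is an elementary case of the sufficiency results [20, 5, 9].

**Lemma 4.2.** *Let $u_1,\dots,u_n\in Q$ and $w_1,\dots,w_n\in\mathbb Z^k$, with $w_j=0$ whenever $u_j=0$. Suppose that*

$$\pi\Big(\sum_jx_ju_j\Big)\leqslant\sum_j\pi(u_j)x_j \tag{10}$$

*for all $x\geqslant0$ such that $\sum_jx_jw_j\in\mathbb Z^k$ and $\sum_j\pi(u_j)x_j<1$. Then some polyhedral CGF $\psi$ for $S':=(b,0)+\mathbb Z^{m+k}$ satisfies $\psi(u_j,w_j)\leqslant\pi(u_j)$ for all $j$. Consequently, $d(\pi,A)\leqslant m+k$ whenever $a_j\in u_j+\mathbb Z^m$ for all $j$.*

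*Proof.* Put $p_j=(u_j,w_j)$ and $c_j=\pi(u_j)$. Since $c_j=0$ implies $p_j=0$, there is $M>0$ with $\|p_j\|_\infty\leqslant Mc_j$ for all $j$.

For $s\in S'$, the linear program

$$\min\Big\{c^\top x:\sum_jx_jp_j=s,\ x\geqslant0\Big\}$$

is infeasible or has value at least $1$, by (10) and $\pi(b)=1$. Its dual has the feasible point $0$. By duality, there is $g_s$ with $g_s^\top s\geqslant1$ and $g_s^\top p_j\leqslant c_j$ for all $j$.

Let $\psi(p)$ be the maximum of $\|p\|_\infty/M$ and of the finitely many numbers $g_s^\top p$ with $s\in S'$, $\|s\|_\infty<M$. Then $\psi\geqslant1$ on $S'$ and $\psi(p_j)\leqslant c_j$. The last assertion follows from Lemma 2.1, with $Ua=(a,0)$ and $z_j=(u_j-a_j,w_j)$. □

**Corollary 4.3.** *We have $d_n(\pi)\leqslant n+m$.*

*Proof.* Reduce each $a_j$ modulo $\mathbb Z^m$ to $u_j\in Q$. Let $w_j$ be the $j$th unit vector of $\mathbb R^n$ if $u_j\neq0$, and $0$ otherwise. Integrality of $\sum_jx_jw_j$ makes $x_j$ an integer whenever $u_j\neq0$, so subadditivity gives (10). □

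### 4.2 Piecewise linear functions

Here one label per piece is enough.

**Proposition 4.4.** *Suppose that $Q$ is the union of finitely many polytopes $P_i$ on which $\pi$ is affine, and that $k$ of them do not contain $0$. Then (5) holds with a polyhedral CGF on $\mathbb R^{m+k}$, and $d_n(\pi)\leqslant m+k$ for all $n$.*

*Proof.* Give the label $w_i=0$ to the pieces containing $0$, and distinct unit vectors of $\mathbb R^k$ to the others. We apply Lemma 4.2 to the pairs $(v,w_i)$, where $v$ is a vertex of $P_i$.

Take weights $x_{i,v}\geqslant0$ with $\sum_{i,v}x_{i,v}w_i$ integral, and put $t_i=\sum_vx_{i,v}$ and $y_i=\sum_vx_{i,v}v$. For each $i$, either $t_i$ is an integer or $0\in P_i$. If $t_i>0$, then $y_i/t_i\in P_i$, and (9) gives

$$\pi(y_i)\leqslant t_i\,\pi(y_i/t_i)=\sum_vx_{i,v}\pi(v).$$

Summing over $i$ and using subadditivity proves (10).

By convexity, the resulting $\psi$ satisfies $\psi(u,w_i)\leqslant\pi(u)$ for all $u\in P_i$. With $Ua=(a,0)$, every $a\in\mathbb R^m$ therefore has an integer vector $z(a)$ such that $\psi(Ua+z(a))\leqslant\pi(a)$. On the other hand, every integer vector $z$ satisfies

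$$1\leqslant\psi\big(Ub+z+z(b-a)\big)\leqslant\psi(Ua+z)+\pi(b-a),$$

so that $\psi(Ua+z)\geqslant\pi(a)$. This proves (5), and Lemma 2.1 bounds $d_n(\pi)$. □

### 4.3 Functions conical at the origin

In this case, columns near $0$ need no label. The other variables have a bounded sum at any point violating the cut, and their integrality can then be enforced by logarithmically many forms. For a sum equal to one, this is the familiar logarithmic encoding of a disjunction [18]. For larger sums we use the standard random construction of perfect hash families; see [13].

**Lemma 4.5.** *For integers $\tau\geqslant1$ and $n\geqslant2$, there is a $0/1$ matrix $W$ with $n$ columns and $(\tau+1)^3\lceil\log_2n\rceil$ rows such that*

$$x\geqslant0,\quad\sum_jx_j\leqslant\tau,\quad Wx\text{ integral}\quad\Longrightarrow\quad x\text{ integral}.$$

*Proof.* Choose independently $t=(\tau+1)\lceil\log_2n\rceil$ uniformly random maps from $\{1,\dots,n\}$ to a set of size $(\tau+1)^2$. One such map fails to be injective on a given set of at most $\tau+1$ indices with probability at most $\binom{\tau+1}2/(\tau+1)^2<1/2$. There are at most $n^{\tau+1}\leqslant2^t$ such nonempty sets. So the maps can be chosen in such a way that, on each of these sets, at least one of them is injective.

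The rows of $W$ are the indicator vectors of the fibers of these maps. Let $x$ satisfy the premises. Every fiber meeting the support of $x$ carries a total weight of at least $1$. If the support contained $\tau+1$ indices, some map would place them in distinct fibers, giving $\sum_jx_j\geqslant\tau+1$. Hence the support has at most $\tau$ elements, and some map is injective on it. Each nonzero $x_j$ is then an entry of $Wx$. □

**Proposition 4.6.** *If $\pi$ is conical at $0$, there is $C$ such that $d_n(\pi)\leqslant m+C\lceil\log_2n\rceil$ for all $n\geqslant2$.*

*Proof.* Choose $\varepsilon\in(0,1/2)$ such that $\pi$ is affine on $[0,u]$ whenever $\|u\|_\infty<\varepsilon$. By compactness, there is a positive integer $\tau$ with $\pi\geqslant1/\tau$ on $\{u\in Q:\|u\|_\infty\geqslant\varepsilon\}$.

Given an instance, reduce its columns to $u_j\in Q$ and set $J=\{j:\|u_j\|_\infty\geqslant\varepsilon\}$. Let $w_j$ be the $j$th column of the matrix of Lemma 4.5 if $j\in J$, and $0$ otherwise.

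Suppose that $x\geqslant0$, that $\sum_jx_jw_j$ is integral and that $\sum_j\pi(u_j)x_j<1$. Then $\sum_{j\in J}x_j<\tau$. Lemma 4.5, applied after setting the entries outside $J$ to zero, shows that $x_j$ is an integer for $j\in J$. Now (9) gives $\pi(x_ju_j)\leqslant x_j\pi(u_j)$ for every $j$, and (10) follows. Lemma 4.2 gives the result with $C=(\tau+1)^3$. □

*Proof of Theorem 1.4.* By Lemma 4.1, the upper bounds of this section apply to all continuous minimal functions of the respective types. Part (i) is Proposition 4.4. Part (ii) combines Propositions 3.3 and 4.6. Part (iii) combines Proposition 3.4 and Corollary 4.3. □

## 5. Extreme functions

One might hope that large dimensions are needed only for redundant cuts. We show that this is not so.

### 5.1 All three cases occur

In this subsection $m=1$ and $b=1/2$. Gomory's function is extreme and belongs to case (i). For case (ii) we use a simple test of minimality.

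**Lemma 5.1.** *Let $\pi$ be $\kappa$-Lipschitz and satisfy (4). Suppose that $\pi(0)=0$ and $\pi(t)\geqslant\min\{\kappa|t|,1/3\}$ for $|t|\leqslant1/2$. Then $\pi$ is minimal.*

*Proof.* Only subadditivity needs checking. By (4), it amounts to

$$\pi(t_1)+\pi(t_2)+\pi(t_3)\geqslant1\quad\text{whenever }t_1+t_2+t_3\in\tfrac12+\mathbb Z.$$

This is clear if all three values are at least $1/3$. Otherwise, say $\pi(t_1)<1/3$ with $|t_1|\leqslant1/2$. Then

$$\pi(t_1)\geqslant\kappa|t_1|\geqslant\pi(t_1+t_2)-\pi(t_2)=1-\pi(t_3)-\pi(t_2).\qquad\square$$

**Example 5.2 (An extreme function of logarithmic dimension).** Let $E=\{1/4\}\cup\{1/4-2^{-i}:i\geqslant3\}$, and extend by (4) the function

$$\pi(t)=\begin{cases}4t&\text{if }0\leqslant t\leqslant1/8,\\ \frac12+4\operatorname{dist}(t,E)&\text{if }1/8\leqslant t\leqslant1/4.\end{cases}$$

It is $4$-Lipschitz and at least $3/8$ on $[1/8,1/2]$, hence minimal by Lemma 5.1. It is conical at $0$ and has infinitely many breakpoints in $[0,1]$, so it belongs to case (ii).

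Extremality follows from the two-slope argument of [14]. Write $\pi$ as a proper convex combination of valid functions $\pi_1,\pi_2$. Both are minimal, since $\pi$ is. Being subadditive, they inherit every equality $\pi(u)+\pi(v)=\pi(u+v)$. So $\pi_1$ is additive and bounded on each of $[0,1/8]$ and $[-1/8,0]$. Hence there are $\sigma_+,\sigma_-$ such that

$$\pi_1(t)=\sigma_+t,\qquad\pi_1(-t)=\sigma_-t\qquad(0\leqslant t\leqslant1/8).$$

By subadditivity, $\pi_1$ is Lipschitz. The inherited equalities show that it has slope $\sigma_+$ on the intervals where $\pi$ has slope $4$, and slope $-\sigma_-$ on those where $\pi$ has slope $-4$. These two families have total lengths $3/8$ and $1/8$ in $[0,1/2]$, and $1/8$ and $3/8$ in $[1/2,1]$. From $\pi_1(1/2)=1$ and $\pi_1(0)=\pi_1(1)=0$ we obtain

$$3\sigma_+-\sigma_-=8,\qquad\sigma_+-3\sigma_-=-8.$$

Thus $\sigma_+=\sigma_-=4$ and $\pi_1=\pi$. □

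For case (iii), we take the counterexample of Basu, Conforti, Cornuéjols and Zambelli [3] to the piecewise linearity conjecture of Gomory and Johnson, with parameters $\alpha=1/2$ and $\epsilon_i=4^{-i}/2$.

The construction starts from Gomory's function. At step $i$, every increasing segment of the graph is replaced by three segments, keeping its endpoints and its midpoint. The middle segment is centered at this midpoint, and has slope $-2$ and width $\epsilon_i$. The limit $\pi_*$ is continuous, minimal and extreme [3, §5]. For this function, Corollary 4.3 is tight up to an additive constant.

**Proposition 5.3.** *We have $n-2\leqslant d_n(\pi_*)\leqslant n+1$ for all $n$.*

*Proof.* Only the lower bound for $n\geqslant4$ needs proof. After step $i$, the increasing segments have a common width $\ell_i$, where $\ell_0=1/2$ and $\ell_{i-1}=2\ell_i+\epsilon_i$. Thus $\ell_i=(2^{-i}+4^{-i})/4$, and the first decreasing segment created at step $i$ ends at

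$$g_i:=\ell_i+\epsilon_i=\tfrac14\,(2^{-i}+3\cdot4^{-i}).$$

Add $2t$ to the functions of the construction on $[0,1/2]$. The total rise is then $2$, the decreasing segments become flat, and each step splits the rise of an increasing segment into two equal parts. Decreasing segments are never modified later. Hence

$$\pi_*(g_i)=2(2^{-i}-g_i),\qquad\text{while}\qquad\pi_*(-\delta)=2\delta\quad(0\leqslant\delta\leqslant1/2). \tag{11}$$

Put $N=n-2$, $M=2N+1$ and $\delta=4^{-M-1}$. Take the columns $g_j$ for $j\in I:=\{1,\dots,N,M\}$, and the column $-\delta$.

Let $J\subset\{1,\dots,N\}$ be nonempty, with smallest element $i$. For $j\leqslant N$, set

$$x_j:=\mathbf 1_{j\leqslant i}+\tfrac12\mathbf 1_{j\in J}.$$

Then $\sum_{j\leqslant N}2^{-j}x_j$ is a multiple of $2^{-N-1}$ and is at most $1-2^{-N-1}$. So there is $x_M\in\mathbb Z_+$ with

$$\sum_{j\in I}2^{-j}x_j=1-2^{-M}.$$

Moreover $\sum_{j\in I}4^{-j}x_j\geqslant\frac13(1-4^{-i})+\frac12\,4^{-i}=\frac13+\frac16\,4^{-i}$. It follows that

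$$G:=\sum_{j\in I}g_jx_j\ \geqslant\ \frac12+\frac14\Big(\frac{4^{-i}}2-2^{-M}\Big)\ \geqslant\ \frac12.$$

The number $G$ is a multiple of $\delta$. Give the column $-\delta$ the integer weight $(G-1/2)/\delta$. The resulting point $x^J$ satisfies $A_0x^J=1/2$. By (11), the left-hand side of the cut at $x^J$ is

$$2(1-2^{-M}-G)+2(G-\tfrac12)=1-2^{1-M}<1.$$

If $Z$ is an integer matrix with $N-1$ rows, its columns attached to $g_1,\dots,g_N$ are dependent modulo $2$. So $\sum_{j\in J}z_j/2$ is integral for some nonempty $J$, and then $Zx^J$ is integral. The points $x^J$ form an $(N-1)$-obstruction, and Lemma 3.2 gives $d_n(\pi_*)\geqslant N$. □

### 5.2 Combining cuts of small dimension

The conclusion of [5] distinguishes between generating a cut with one CGF and recovering it from all CGF's together. For extreme functions, the second point of view does not restore a bounded dimension. Here $m$ and $b$ are again arbitrary.

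**Theorem 5.4.** *Let $\pi$ be continuous, minimal and extreme, but not piecewise linear. For every $k\geqslant1$, there are an instance $A$ and a point $\hat x\in\mathbb R^n_+$ which satisfies the cuts of all CGF's of dimension at most $k$, whereas $\sum_j\pi(a_j)\hat x_j<1$.*

*Proof.* Take a $k$-obstruction from Proposition 3.3. Merging equal columns, and adding the corresponding entries of the points of $Y$, gives again a $k$-obstruction. So we may view its columns as a finite set $F_0\subset\mathbb R^m$. Take $\eta$ from Lemma 3.2 and put $\lambda=1/(2|F_0|)$.

View each finite set $F\supset F_0$ as an instance. Let $\mathcal C_F\subset\mathbb R^F_+$ consist of the coefficient vectors given by the CGF's of dimension at most $k$. Suppose that the theorem fails. Then, for every $F$,

$$\pi|_F\in\operatorname{cl}\big(\operatorname{conv}\mathcal C_F+\mathbb R^F_+\big).$$

Indeed, separation would otherwise give $x\geqslant0$ and $\beta$ with $0\leqslant(\pi|_F)^\top x<\beta\leqslant c^\top x$ for all $c\in\mathcal C_F$, and we could take $\hat x=x/\beta$.

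For each $\varepsilon\in(0,1]$, some convex combination of elements of $\mathcal C_F$ is therefore at most $\pi+\varepsilon$ on $F$. By Lemma 3.2, each of these elements is at least $\pi+\eta$ at some point of $F_0$. For one point of $F_0$, the elements with this property carry a total weight of at least $1/|F_0|$. Let $c'$ be their weighted average. The combination can be written $\lambda c'+(1-\lambda)c''$ with $c''\in\operatorname{conv}\mathcal C_F$, and we have

$$\lambda c'+(1-\lambda)c''\leqslant\pi+\varepsilon\ \text{ on }F,\qquad\max_{F_0}\,(c'-\pi)\geqslant\eta. \tag{12}$$

Both $c'$ and $c''$ define valid inequalities for the instance $F$, and their entries lie in $[0,2/\lambda]$. Extend them by $0$ to $\mathbb R^m$. By Tychonoff's theorem, as $F$ increases and $\varepsilon\downarrow0$, the net of pairs $(c',c'')$ has a cluster point $(\pi',\pi'')$ for pointwise convergence.

Each inequality required for validity involves finitely many columns and holds eventually along the net. Hence $\pi'$ and $\pi''$ are valid. From (12), $\lambda\pi'+(1-\lambda)\pi''\leqslant\pi$ and $\pi'\neq\pi$. Minimality turns this inequality into an equality, which contradicts extremality. □

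**Remark 5.5 (Extremality cannot be dropped).** For $0<s\leqslant1/4$, extend by (4) the function $\pi_s(t)=\min\{t/(2s),1/2\}$ on $[0,1/4]$. It is minimal by Lemma 5.1, and Proposition 4.4 gives $d_n(\pi_s)\leqslant5$. Direct integration shows that the functions of Example 1.2 are the averages

$$\pi^\theta=(1-\theta)\,\pi_{1/4}+\theta\int_0^{1/4}32s\,\pi_s\,ds.$$

They satisfy (2), so they are minimal, and their cuts are implied by cuts of dimension at most $5$. For $\theta>0$ they are not conical at $0$, so a single dominating CGF still needs dimension $\lfloor n/3\rfloor$ on some instances. □

## 6. Conclusion and perspectives

For a continuous minimal function, the dimension needed by sublinear CGF's is decided by local properties. One nonconical point forces a logarithmic dimension, and a nonconical origin forces a linear one. If there is no such point, a single lattice-free polytope generates the cuts of all instances. Several questions are not settled here.

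**Question 1.** Do the same three growth rates exhaust the possibilities for discontinuous minimal functions? Both of our lower bounds use continuity.

**Question 2.** Our lower bounds concern exact domination, and the margin $\eta$ of Lemma 3.2 may be very small. For a given $\pi$, how does the required dimension depend on $\varepsilon$ if one only asks for $\rho(r_j)\leqslant(1+\varepsilon)\pi(a_j)$?

**Question 3.** Our lower bounds also apply to the number of facets of $V$, and this number can be kept bounded in case (i). What is its exact order of growth in case (ii)?

**Question 4.** Theorem 5.4 relies on compactness. How many columns does its instance need, as a function of $k$?
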